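# Class-size Independent Maximum Entropy Classification without the Partition Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-category classification when the candidate outputs are too many to sum over, but a decoder can find the best one. Conditional maximum entropy is Bayes consistent and has class-size independent generalization bounds, but its training requires the partition function. Support vector methods require only the decoder, but they are inconsistent. We show that the decoder is enough, provided that it can search the candidates with a given prefix. A method that compares each training label with at most four others attains the classification guarantee of regularized maximum entropy, up to an absolute constant, with polynomially many decoder calls. Its penalty for misclassification does not grow with the number of classes. The result extends to $K$-best lists and approximate decoders, with a parametric rate in finite dimension. In contrast, estimating the weights of the model can require exponentially many decoder calls.

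## 1 Introduction

We consider prediction problems in which each input $x$ comes with a nonempty set of candidate outputs $\mathbf{GEN}(x)\subset\{0,1\}^m$. The candidates may be the parses of a sentence, the matchings of a graph, or the segmentations of an image, so their number is typically exponential in $m$. Each pair $(x,c)$ has a feature vector $\mathbf f_{x,c}$ in a Hilbert space $H$. A weight vector $\mathbf w$, taken from a closed convex set $W\subset H$ containing $0$, defines the classifier

$$p_{\mathbf w}(x)=\arg\max_{c\in\mathbf{GEN}(x)}\mathbf w\cdot\mathbf f_{x,c}.\tag{1}$$

We call $\mathbf w\cdot\mathbf f_{x,c}$ the score of $c$, and put $M=\sup_x\sup_{c,c'\in\mathbf{GEN}(x)}\|\mathbf f_{x,c}-\mathbf f_{x,c'}\|$.

The training data $(X_t,Y_t)$, $t=1,\dots,n$, are independent copies of a pair $(X,Y)$ with $Y\in\mathbf{GEN}(X)$. Let $P_x$ be the law of $Y$ given $X=x$. Let $\ell(\mathbf w)$ be the classification error of (1), and $\ell_*$ the Bayes error. All maps are assumed to be measurable.

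For a nonempty set $C\subset\mathbf{GEN}(x)$, define

$$q_{\mathbf w}(c\mid C)=\frac{e^{\mathbf w\cdot\mathbf f_{x,c}}}{\sum_{a\in C}e^{\mathbf w\cdot\mathbf f_{x,a}}},\qquad c\in C.$$

The choice $C=\mathbf{GEN}(x)$ gives the conditional maximum entropy model, and the denominator is then its partition function. Let $\mathrm{KL}(\mathbf w)=\mathbf E\,\mathrm{KL}(P_X\,\|\,q_{\mathbf w}(\cdot\mid\mathbf{GEN}(X)))$. Zhang [22, Theorem 3.1] analyzed the minimizer $\hat{\mathbf w}$ over $H$ of the empirical log loss plus $\frac\lambda2\|\mathbf w\|^2$. Together with Pinsker's inequality, that theorem gives

$$(\mathbf E\,\ell(\hat{\mathbf w})-\ell_*)^2\le 2\left(\inf_{\mathbf w}\Big[\mathrm{KL}(\mathbf w)+\frac\lambda2\|\mathbf w\|^2\Big]+\frac{M^2}{\lambda n}\right).\tag{2}$$

Maximum entropy therefore approaches the Bayes error at a class-size independent rate when the model is correct. Later bounds for large output spaces can be found in [17].

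Computation is set aside in [22] by assuming that (1) can be evaluated. However, the estimator in (2) needs the partition function, which can be much harder. In binary image segmentation with attractive couplings, (1) is a minimum cut, while approximating the partition function is #BIS-hard [8]. This gap is a main reason for using support vector formulations [3, 20], which can be trained by decoding alone. Those formulations are not Bayes consistent [23].

The purpose of this paper is to obtain (2) by decoding alone. We use the following oracle.

**Prefix decoder.** Given $x$, $\mathbf w\in W$ and a binary string $u$, the decoder returns a candidate that begins with $u$ and has score within $\delta$ of the best such candidate. If no candidate begins with $u$, it says so. The decoder is deterministic, and we call it exact if $\delta=0$.

This is the oracle that is commonly used to produce $K$-best lists [10]. For cuts, matchings, spanning trees and sequence models, fixing some bits gives another instance of the same decoding problem. If the bits of $c$ are among the features and their weights are unrestricted, a call is just an evaluation of (1) with large weights on the fixed bits.

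We impose no other structure on $\mathbf{GEN}(x)$. In particular, we do not assume that the model can be sampled or that any Markov chain on the candidates mixes.

## 2 Maximum Entropy on a Heap

A familiar way to avoid the partition function is to condition on a small set $C$ that contains the observed label. If $C$ is a cell of a partition chosen without looking at that label, then the model's conditional law is exactly $q_{\mathbf w}(\cdot\mid C)$. Pseudo-likelihood [1], sampling of alternatives [16] and contrastive methods [13, 19, 21] use this idea or variants of it.

The difficulty is that the comparisons may miss the one competitor that matters. Let $\mathbf{GEN}(x)=\{0,1\}^m$. Give the all-zero label the feature vector $(1,0)$, the all-one label $(2,1)$, and all other labels $(0,0)$. Under the weights $(2m,-4m)$ the observed label is almost always all-zero. Comparisons with single-bit neighbors, or with uniformly drawn labels, need exponentially many trials to meet the all-one label. Until then the regularized estimate has the form $(a,0)$ with $a>0$, and it predicts all-one.

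We therefore let the partitions depend on the current weight vector. Fix a list size $K\ge1$ and put $b=2K-1$. Ordinary classification is the case $K=b=1$.

Given $(\mathbf w,x)$, we attach a *block* $B_u$ to every binary string $u$ of length at most $m$. With an exact decoder, the root block $B_\emptyset$ holds the $b$ best candidates. In general, $B_u$ holds the $b$ best candidates that begin with $u$ and were not taken by a proper prefix of $u$. This is a priority search tree [15] with $b$ entries per node, and we call it the *heap* of $(\mathbf w,x)$.

To allow for ties and for $\delta>0$, we define the blocks by Lawler's procedure [10]. Let $E$ be the union of the blocks of the proper prefixes of $u$. Repeat the following step $b$ times, stopping early if no candidate is returned.

> Consider the minimal extensions $v$ of $u$ (allowing $v=u$) that are not prefixes of any member of $E$. Call the decoder on each of them. Add the highest scoring answer to $B_u$ and to $E$, breaking ties lexicographically.

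Each candidate outside $E$ that begins with $u$ begins with exactly one such $v$. The selected label is therefore within $\delta$ of the best remaining one. A candidate $c$ is selected at the latest when $u=c$. We obtain two properties.

* The blocks partition $\mathbf{GEN}(x)$.
* If $c\in B_{u0}\cup B_{u1}$, then $|B_u|=b$, and every $a\in B_u$ satisfies $\mathbf w\cdot\mathbf f_{x,a}\ge\mathbf w\cdot\mathbf f_{x,c}-\delta$.

The *cells* of the heap are $B_\emptyset$ and the sets $C_u=B_u\cup B_{u0}\cup B_{u1}$, where blocks below depth $m$ are empty. The cells $C_u$ of even depth form one partition of $\mathbf{GEN}(x)$. Those of odd depth, together with $B_\emptyset$, form a second. Every label thus has two cells, each of size at most $3b$.

**Lemma 2.1** *The two cells of a given label $y$ can be found with at most $1+2m(m+4)b$ decoder calls.*

*Proof.* Compute the blocks along the prefixes of $y$ until $y$ appears, say in $B_u$. Then compute the blocks of the sibling and the two children of $u$. At most $(m+4)b$ labels are selected, and $y$ is one of them. Every call is made on the empty string or on a one-bit extension of a proper prefix of a selected label. With cached answers, this gives the stated count. $\square$

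The learning method makes one pass over the data. At step $t$, let $C_t^0$ and $C_t^1$ be the cells of $Y_t$ in the heap of $(\mathbf w_t,X_t)$. Define the convex loss

$$L_t(\mathbf w)=-\tfrac12\ln q_{\mathbf w}(Y_t\mid C_t^0)-\tfrac12\ln q_{\mathbf w}(Y_t\mid C_t^1).\tag{3}$$

Fix $\lambda>0$. Starting from $\mathbf w_1=0$, update by

$$\mathbf w_{t+1}=\mathrm{Proj}_W\Big(\mathbf w_t-\frac1{\lambda n}\nabla L_t(\mathbf w_t)\Big).\tag{4}$$

The estimate $\hat{\mathbf w}$ is drawn uniformly from $\mathbf w_1,\dots,\mathbf w_n$. For $K=1$, each step is a gradient step on two logistic losses with at most three classes each.

At a new input $x$, a weight vector $\mathbf w$ predicts the list $T_{\mathbf w}(x)$ of the $K$ highest scoring members of $B_\emptyset$ (all of them, if there are fewer). It also gives the probability estimate $q_{\mathbf w,x}=q_{\mathbf w}(\cdot\mid B_\emptyset)$, extended by zero. Define

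$$r(\mathbf w,x)=\max_{|T|\le K}P_x(T)-P_x(T_{\mathbf w}(x)),\qquad \tau(x)=1-\max_{|T|\le K}P_x(T).$$

For $K=1$ and an exact decoder, the prediction is (1), and $\mathbf E_X\,r(\mathbf w,X)=\ell(\mathbf w)-\ell_*$. We write $h^2(P,Q)=\sum_c(\sqrt{P(c)}-\sqrt{Q(c)})^2$ for the squared Hellinger distance.

The approximation error of the method involves only small sets of labels. Let

$$A(\mathbf w)=\mathbf E\,\max_{\Pi}\sum_{C\in\Pi}P_X(C)\,\mathrm{KL}\big(P_X(\cdot\mid C)\,\|\,q_{\mathbf w}(\cdot\mid C)\big),$$

where $\Pi$ ranges over the partitions of $\mathbf{GEN}(X)$ into sets of size at most $3b$. By the chain rule for relative entropy, $A(\mathbf w)\le\mathrm{KL}(\mathbf w)$.

The following oracle inequality is our main result. Its proof is in Appendices A and B.

**Theorem 2.1** *Let*

$$\epsilon=\inf_{\mathbf w\in W}\Big[A(\mathbf w)+\frac\lambda2\|\mathbf w\|^2\Big]+\frac{M^2}{2\lambda n}+\frac{\delta^2}4.$$

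*Method (4) makes $O(Km^2)$ decoder calls per example. For every distribution of $(X,Y)$, it satisfies*

$$\mathbf E\,r(\hat{\mathbf w},X)^2\le200\,\epsilon,\qquad \mathbf E\,h^2(P_X,q_{\hat{\mathbf w},X})\le15\,\mathbf E\,\tau(X)+100\,\epsilon.\tag{5}$$

*The expectations are over the training data, the choice of $\hat{\mathbf w}$, and an independent input $X$.*

For $K=1$ and $\delta=0$, the first inequality implies (2) up to an absolute constant. Neither the number of candidates nor the output length $m$ enters the bound, and the estimation terms do not depend on $K$. The second inequality shows that the conditional probabilities are learned as well, whenever $K$ outputs carry most of the mass.

**Corollary 2.1** *Assume that the decoder is exact and that the maximum entropy model holds with some $\mathbf w_*\in W$ of norm at most $B$. Take $K=1$ and $\lambda=M/(B\sqrt n)$. Then*

$$\mathbf E\,\ell(\hat{\mathbf w})\le\ell_*+15\,\big(BM/\sqrt n\big)^{1/2}.$$

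*Proof.* Since $A(\mathbf w_*)=0$, we have $\epsilon\le BM/\sqrt n$. Apply Jensen's inequality to (5). $\square$

Thus a polynomial time prefix decoder makes the Bayes classifier of the model learnable in polynomial time. The rate cannot be improved even with two classes and unlimited computation. To see this, take $N\le n$ equally likely inputs with orthogonal feature differences of norm $M$, and log-odds $\pm\sqrt{N/n}$. Then $BM=N/\sqrt n$, and the standard hypercube argument [4, Chapter 14] forces an excess error of order $\sqrt{N/n}=(BM/\sqrt n)^{1/2}$.

A second concern of [22] is over-penalization. The summed hinge loss may count one mistake $|\mathbf{GEN}(x)|$ times. The maximum entropy loss reduces this dependence to a term of order $\ln|\mathbf{GEN}(x)|$. Method (4) has no such term.

**Theorem 2.2** *Let $K=1$, $\delta=0$ and $\lambda n\ge M^2$. Define the margin $\mu(\mathbf w,x,y)=\min_{c\in\mathbf{GEN}(x)\setminus y}\mathbf w\cdot(\mathbf f_{x,y}-\mathbf f_{x,c})$. Then for every distribution of $(X,Y)$,*

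$$\mathbf E\,\ell(\hat{\mathbf w})\le6\inf_{\mathbf w\in W}\Big[\mathbf E\ln\big(1+2e^{-\mu(\mathbf w,X,Y)}\big)+\frac\lambda2\|\mathbf w\|^2\Big].$$

The proof is in Appendix B. As in the formulation of [3], only the strongest competitor appears on the right hand side. One method therefore combines the margin guarantee and the computational requirements of a support vector machine with the consistency of maximum entropy.

We know of no earlier method that obtains (2) from polynomially many decoder calls. The closest work is of two kinds. Vickrey, Lin and Koller [21] use a decoder to grow the sets on which a conditional likelihood is computed, but do not give a class-size independent risk bound. Beygelzimer, Langford and Ravikumar [2] bound multi-category regret by binary regrets in tournaments, with a ratio that can be independent of the number of classes. The idea of charging the regret to comparisons chosen by the classifier itself is theirs. The heap makes such comparisons computable by decoding, and arranges them in just two partitions so that they form exact conditional likelihoods.

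Other approaches give different guarantees. The max-min margin loss [18] is consistent when the function class approximates its own optimal scores, which a correct maximum entropy model does not ensure. The probit and ramp losses [14] are consistent but not convex. The partition function can be estimated by maximization after perturbing every candidate independently [9] or adding random parity constraints [5], but both modifications can destroy the structure that made decoding easy.

## 3 Posterior Center Method

With $d$ features, one expects $\epsilon$ to be of order $d/n$, with only a weak dependence on the norm. This matters here because the scores may have to be of order $\ln|\mathbf{GEN}(x)|$ before any single output becomes likely. Bayesian mixtures attain such rates for logistic regression [6]. However, the decoder accepts a weight vector and not a mixture. We show that a central point of the posterior can take the place of the mixture.

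Let $H=\mathbb R^d$, let $W$ be compact with nonempty interior, and put $R=M\operatorname{diam}(W)$. We keep the losses (3) and define a probability density on $W$ by

$$\pi_t(\mathbf w)\propto\exp\Big(-\frac12\sum_{i<t}L_i(\mathbf w)\Big).\tag{6}$$

A *center* of $\pi_t$ is a point such that every closed half-space containing it has $\pi_t$-probability at least $1/4$. Every center belongs to $W$. In place of (4), we choose $\mathbf w_t$ to be a center of $\pi_t$, using only the first $t-1$ examples. As before, $\hat{\mathbf w}$ is drawn uniformly from $\mathbf w_1,\dots,\mathbf w_n$.

**Theorem 3.1** *The posterior center method makes $O(Km^2)$ decoder calls per example. For every distribution of $(X,Y)$, it satisfies both inequalities in (5) with*

$$\epsilon=16\left[\inf_{\mathbf w\in W}A(\mathbf w)+\frac{d+2d\ln(1+nR/d)}n\right]+\frac{\delta^2}4.$$

The proof is in Appendix C. For a correct model and an exact decoder, the excess classification error is of order $\sqrt{d/n}$ up to the logarithm. This matches the two-class lower bound above, with $N=d$.

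Faster rates follow under a noise condition. Suppose that $K=1$ and that the most likely output always leads the next by probability at least $\kappa$. Then $r\le r^2/\kappa$, so the excess error is at most $200\epsilon/\kappa$.

Centers exist and can be computed without the decoder. The density (6) is log-concave, so every half-space containing its mean has probability at least $1/e$. Moreover, a one-dimensional log-concave density of unit variance is bounded by $1$. Both facts are in [12]. It follows that any point within distance $0.1$ of the mean, in the norm given by the inverse covariance, is a center.

By Markov's inequality, the average of $100dn$ independent draws from $\pi_t$ is such a point with probability at least $1-1/n$. As noted in Appendix C, the failures add at most $2/n$ to $\epsilon$. Given a membership oracle and inner and outer balls for $W$, the draws can be produced in polynomial time with any inverse polynomial error in total variation [11].

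## 4 Limits of Decoding

One might suspect that these methods approximate the likelihood indirectly. The next result shows that this is impossible in general. The learner knows the feature map and sees the labels, but it has access to each $\mathbf{GEN}(X_t)$ only through the decoder.

**Theorem 4.1** *Let $k\ge2$, $m=3k+1$, and let the only feature be the first bit of the label. There are an exact prefix decoder, a number $\theta\in(1/2,\ln2)$, and two data distributions that follow the maximum entropy model with weights $\theta$ and $-\theta$, with the following property. Any method that uses $n$ examples and at most $Q$ decoder calls in total finds the sign of the weight with probability at most*

$$\frac12+\frac{n+2Q}{2^k}$$

*under one of the two distributions.*

The proof is in Appendix D. With access to the partition function, a constant number of examples determines the sign with high probability. There is no conflict with Theorem 2.1, because every output in this construction has exponentially small probability, so the sign hardly affects the classification error.

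## 5 Conclusion

We showed that the classification guarantee of regularized maximum entropy does not require the partition function. It suffices to arrange the candidates in a heap under the current weights, and to fit the model on the two small cells that contain each training label. The resulting method is consistent under the model, class-size independent, and free of over-penalization that grows with the number of classes. It runs in polynomial time whenever prefix decoding does, although estimating the weights themselves may take exponential time.

Our bounds concern the 0-1 loss, its list version, and distributions concentrated on few outputs. They do not address the Hamming loss for outputs of high entropy. We also leave open whether the unconstrained rule (1) suffices for arbitrary features.

## A A general comparison bound

Fix $x$ and write $P=P_x$. For a given heap and any weight vector $\mathbf v$, define the local discrepancy

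$$D(\mathbf v)=\frac12\sum_C P(C)\,h^2\big(P(\cdot\mid C),q_{\mathbf v}(\cdot\mid C)\big).\tag{7}$$

The sum runs over the cells of both partitions, and cells of zero probability contribute zero. Note that $D(\mathbf v)\le2$. The lemma says that a weight vector which fits the cells of its own heap also predicts well.

**Lemma A.1** *Let $D$ be defined by the heap of $(\mathbf w,x)$, and put $\Delta=D(\mathbf w)+\delta^2/4$. Then*

$$r(\mathbf w,x)^2\le200\,\Delta,\qquad h^2(P,q_{\mathbf w,x})\le15\,\tau(x)+100\,\Delta.$$

*Proof.* For a cell $C$ and $c\in C$, put $Q_C(c)=P(C)\,q_{\mathbf w}(c\mid C)$ and $e_C(c)=|\sqrt{P(c)}-\sqrt{Q_C(c)}|$. Then

$$\sum_C\sum_{c\in C}e_C(c)^2=2D(\mathbf w).\tag{8}$$

Call $(a,c)$ an *edge* if $a\in B_u$ and $c\in B_{u0}\cup B_{u1}$ for some $u$. Each $c\notin B_\emptyset$ is the lower end of exactly $b$ edges. Each $a$ is the upper end of at most $2b$ edges.

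*Step 1: the true probabilities nearly respect the heap order.* Let

$$\mathcal E=\frac1b\sum_{(a,c)}\big(\sqrt{P(c)}-\sqrt{P(a)}\big)_+^2,$$

where the sum is over edges. For an edge with $a\in B_u$, both ends lie in $C=C_u$, and $Q_C(a)\ge e^{-\delta}Q_C(c)$. Since $1-e^{-\delta/2}\le\delta/2$,

$$\big(\sqrt{P(c)}-\sqrt{P(a)}\big)_+^2\le\Big(e_C(a)+e_C(c)+\frac\delta2\sqrt{Q_C(c)}\Big)^2\le2e_C(a)^2+4e_C(c)^2+\delta^2Q_C(c).$$

Sum over edges, using the degree bounds, (8), and $\sum_CP(C)=2$. This gives

$$\mathcal E\le8D(\mathbf w)+2\delta^2=8\Delta.\tag{9}$$

*Step 2: a set that is poorly represented at the root has a large boundary.* For $S\subset\mathbf{GEN}(x)$, let $\partial S$ be $1/b$ times the number of edges $(a,c)$ with $a\notin S$ and $c\in S$. We claim that

$$\min(|S|,K)-\min(|S\cap B_\emptyset|,K)\le2\,\partial S.\tag{10}$$

Call a block *light* if it contains at most $K-1$ members of $S$. A member of $S$ whose parent block is light contributes at least $K/b\ge1/2$ to $\partial S$, because that block has $2K-1$ labels. There are three cases.

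* If the root is not light, the left side of (10) is zero.
* If all blocks are light, then $2\,\partial S\ge|S\setminus B_\emptyset|$, which implies (10).
* Otherwise, a block of least depth that is not light has a light parent. Its members give $2\,\partial S\ge K$, which again implies (10).

*Step 3: the regret.* For a set $G$, let $V(G)$ be the largest $P$-mass of at most $K$ members of $G$. With $S_z=\{c:P(c)>z\}$, we have $V(G)=\int_0^\infty\min(|S_z\cap G|,K)\,dz$. Integrating (10) gives

$$V(\mathbf{GEN}(x))-V(B_\emptyset)\le\frac2b\sum_{(a,c)}(P(c)-P(a))_+\le\frac4b\sum_{(a,c)}\sqrt{P(c)}\,\big(\sqrt{P(c)}-\sqrt{P(a)}\big)_+\le4\sqrt{\mathcal E}.$$

The last step is the Cauchy–Schwarz inequality, with $\frac1b\sum_{(a,c)}P(c)\le1$.

The list $T_{\mathbf w}(x)$ maximizes $Q_{B_\emptyset}$ among the subsets of $B_\emptyset$ of size at most $K$. Therefore

$$V(B_\emptyset)-P(T_{\mathbf w}(x))\le\sum_{c\in B_\emptyset}|P(c)-Q_{B_\emptyset}(c)|\le2\sqrt{2D(\mathbf w)},$$

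by Cauchy–Schwarz and (8). Adding the two bounds and using (9), we get $r(\mathbf w,x)\le10\sqrt{2\Delta}$. This is the first claim.

*Step 4: the Hellinger distance.* Let $T$ be a most probable set of at most $K$ labels, so that $P(T)=1-\tau(x)$. On every edge,

$$P(c)\le2\big(\sqrt{P(c)}-\sqrt{P(a)}\big)_+^2+2P(a).$$

Sum this, with weight $1/b$, over the edges with $c\in T$ and $a\notin T$. Each $c\in T\setminus B_\emptyset$ occurs at least $K$ times, since its parent block contains at most $K-1$ members of $T$. Each $a$ occurs at most $K\le b$ times. Hence $\frac12P(T\setminus B_\emptyset)\le2\mathcal E+2\tau(x)$.

The mass $\rho=1-P(B_\emptyset)$ outside the root thus satisfies $\rho\le4\mathcal E+5\tau(x)$. Since $Q_{B_\emptyset}=(1-\rho)\,q_{\mathbf w,x}$ on $B_\emptyset$,

$$h^2(P,q_{\mathbf w,x})\le\rho+2\sum_{c\in B_\emptyset}e_{B_\emptyset}(c)^2+2\big(1-\sqrt{1-\rho}\big)^2\le3\rho+4D(\mathbf w).$$

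By (9), this is at most $15\tau(x)+100\Delta$. $\square$

## B Proofs of Theorems 2.1 and 2.2

Let $D_t$ be the discrepancy (7) for the heap of $(\mathbf w_t,X_t)$. The input $X_t$ is independent of $\mathbf w_t$, and $\hat{\mathbf w}$ is a uniformly chosen iterate. By Lemma A.1, both inequalities in (5) follow from

$$\frac1n\sum_{t=1}^n\mathbf E\,D_t(\mathbf w_t)\le\epsilon-\frac{\delta^2}4.\tag{11}$$

Let $L_t^*$ be the loss (3) with $P_{X_t}(\cdot\mid C)$ in place of $q_{\mathbf w}(\cdot\mid C)$. Write $\mathbf E_t$ for the expectation over $Y_t$, given $X_t$, $\mathbf w_t$ and the past. The label $Y_t$ determines which cells we compute, but the two partitions depend only on $(\mathbf w_t,X_t)$. Consequently,

$$\mathbf E_t[L_t(\mathbf w)-L_t^*]=\frac12\sum_CP_{X_t}(C)\,\mathrm{KL}\big(P_{X_t}(\cdot\mid C)\,\|\,q_{\mathbf w}(\cdot\mid C)\big).$$

Relative entropy is at least $h^2$, and both partitions have cells of size at most $3b$. So for every fixed $\mathbf w\in W$,

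$$\mathbf E\,D_t(\mathbf w_t)\le\mathbf E[L_t(\mathbf w_t)-L_t^*],\qquad \mathbf E[L_t(\mathbf w)-L_t^*]\le A(\mathbf w).\tag{12}$$

We now use the standard analysis of projected gradient descent [25]. Put $\mathbf g_t=\nabla L_t(\mathbf w_t)$. Since $L_t$ is convex and the projection does not increase the distance to $\mathbf w$,

$$L_t(\mathbf w_t)-L_t(\mathbf w)\le\mathbf g_t\cdot(\mathbf w_t-\mathbf w)\le\frac{\lambda n}2\big(\|\mathbf w_t-\mathbf w\|^2-\|\mathbf w_{t+1}-\mathbf w\|^2\big)+\frac{\|\mathbf g_t\|^2}{2\lambda n}.$$

This holds for every realization of the data, so it does not matter that $L_t$ was built from $\mathbf w_t$. Summing over $t$ gives

$$\sum_{t=1}^n[L_t(\mathbf w_t)-L_t(\mathbf w)]\le\frac{\lambda n}2\|\mathbf w\|^2+\frac1{2\lambda n}\sum_{t=1}^n\|\mathbf g_t\|^2.\tag{13}$$

The gradient of $-\ln q_{\mathbf w}(y\mid C)$ is $\sum_{c\in C}q_{\mathbf w}(c\mid C)(\mathbf f_{x,c}-\mathbf f_{x,y})$. Its norm is at most $M(1-q_{\mathbf w}(y\mid C))$. Since $1-q\le\min(1,-\ln q)$, we obtain

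$$\|\mathbf g_t\|^2\le M^2\min(1,L_t(\mathbf w_t)).\tag{14}$$

For Theorem 2.1, use $\|\mathbf g_t\|^2\le M^2$ in (13), take expectations, and apply (12). This proves (11). The number of decoder calls is given by Lemma 2.1.

For Theorem 2.2, use the other bound in (14). Since $\lambda n\ge M^2$, inequality (13) becomes

$$\sum_{t=1}^nL_t(\mathbf w_t)\le2\sum_{t=1}^nL_t(\mathbf w)+\lambda n\|\mathbf w\|^2.$$

The cells have at most three labels, so $L_t(\mathbf w)\le\ln(1+2e^{-\mu(\mathbf w,X_t,Y_t)})$. If $\mathbf w_t$ misclassifies $(X_t,Y_t)$, then $Y_t$ is not at the root. One of its cells then contains its parent, whose score is at least as large, and hence $L_t(\mathbf w_t)\ge\frac12\ln2$. Take expectations, divide by $n$, and use $4/\ln2<6$. $\square$

## C Proof of Theorem 3.1

We first show that a center is nearly as accurate as a random draw, whatever the number of labels. A related use of half-space depth in binary classification appears in [7].

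**Lemma C.1** *Let $\bar{\mathbf w}$ be a center of $\pi$. For every set of labels $C$ and every distribution $P$ on $C$,*

$$h^2\big(P,q_{\bar{\mathbf w}}(\cdot\mid C)\big)\le16\,\mathbf E_{\mathbf w\sim\pi}\,h^2\big(P,q_{\mathbf w}(\cdot\mid C)\big).$$

*Proof.* We omit $C$ from the notation and put $\bar q=q_{\bar{\mathbf w}}$. For $a,c\in C$, let

$$U_{ac}=\sqrt{P(a)\bar q(c)},\qquad V_{ac}=\sqrt{q_{\mathbf w}(a)\bar q(c)}.$$

Then $V_{ac}^2/V_{ca}^2=\exp\big((\mathbf w-\bar{\mathbf w})\cdot(\mathbf f_{x,a}-\mathbf f_{x,c})\big)$. Each of the events $V_{ac}\le V_{ca}$ and $V_{ac}\ge V_{ca}$ therefore has $\pi$-probability at least $1/4$.

Suppose that $U_{ac}\ge U_{ca}$. On the first event,

$$0\le U_{ac}-U_{ca}\le(U_{ac}-V_{ac})+(V_{ca}-U_{ca}).$$

The opposite case is symmetric. In both cases,

$$\tfrac14(U_{ac}-U_{ca})^2\le2\,\mathbf E_\pi\big[(U_{ac}-V_{ac})^2+(U_{ca}-V_{ca})^2\big].$$

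Sum over all ordered pairs. The right side becomes $4\,\mathbf E_\pi h^2(P,q_{\mathbf w})$. With $\alpha=\sum_a\sqrt{P(a)\bar q(a)}\in[0,1]$, the left side becomes $\frac14(2-2\alpha^2)\ge\frac14(2-2\alpha)=\frac14h^2(P,\bar q)$. $\square$

We next bound the discrepancy of a random draw by the tempered posterior argument of [24]. Let $\pi_1$ be the uniform law on $W$, and put

$$Z_t=\mathbf E_{\mathbf w\sim\pi_1}\exp\Big(-\frac12\sum_{i<t}(L_i(\mathbf w)-L_i^*)\Big).$$

By the arithmetic–geometric mean inequality, for every $\mathbf w$,

$$\mathbf E_t\,e^{-(L_t(\mathbf w)-L_t^*)/2}\le\frac12\sum_{j=0}^1\mathbf E_t\sqrt{\frac{q_{\mathbf w}(Y_t\mid C_t^j)}{P_{X_t}(Y_t\mid C_t^j)}}=1-\frac12D_t(\mathbf w).$$

The ratio $Z_{t+1}/Z_t$ is the $\pi_t$-average of $e^{-(L_t(\mathbf w)-L_t^*)/2}$. Using $\ln z\le z-1$ and $Z_1=1$, we get

$$\mathbf E\ln Z_{n+1}\le-\frac12\sum_{t=1}^n\mathbf E\,\mathbf E_{\mathbf w\sim\pi_t}D_t(\mathbf w).$$

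For a lower bound, fix $\mathbf v\in W$ and let $s=d/(d+nR)$. The set $(1-s)\mathbf v+sW$ is contained in $W$ and has $\pi_1$-probability $s^d$. Each $L_t$ is $M$-Lipschitz, so $L_t(\mathbf w)\le L_t(\mathbf v)+sR$ on this set. Since $nsR\le d$,

$$\ln Z_{n+1}\ge-d\ln(1+nR/d)-\frac d2-\frac12\sum_{t=1}^n(L_t(\mathbf v)-L_t^*).$$

The inequalities (12) do not depend on how $\mathbf w_t$ is chosen from the past. Combining the two bounds with (12) gives

$$\frac1n\sum_{t=1}^n\mathbf E\,\mathbf E_{\mathbf w\sim\pi_t}D_t(\mathbf w)\le A(\mathbf v)+\frac{d+2d\ln(1+nR/d)}n.$$

Lemma C.1 holds for all sets $C$, including the cells constructed from $\mathbf w_t$ itself. Applying it to each cell gives $D_t(\mathbf w_t)\le16\,\mathbf E_{\mathbf w\sim\pi_t}D_t(\mathbf w)$. This proves (11), and hence the theorem.

Only this last step used that $\mathbf w_t$ is a center. If a randomized computation fails to return a center with probability at most $\eta$ at each step, then $D_t\le2$ shows that $\epsilon$ increases by at most $2\eta$. $\square$

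## D Proof of Theorem 4.1

Let $N=2^k$. Write a label as $(\beta,j,z)$, where the three parts have $1$, $k$ and $2k$ bits. An input is a pair $x=(J_0,J_1)$ of subsets of $\{0,1\}^k$. Call $(\beta,j)$ *open* if $j\in J_\beta$, and define

$$\mathbf{GEN}(x)=\{(\beta,j,z):z=0\text{ or }(\beta,j)\text{ is open}\}.$$

If $|J_\beta|=i$, the number of candidates with first bit $\beta$ is $G_i=N+i(N^2-1)$. Put $\theta=\ln(G_2/G_1)$. Since $7/4\le G_2/G_1<2$, we have $\theta\in(1/2,\ln2)$.

In the first distribution, $J_0$ and $J_1$ are independent uniformly random sets of sizes $2$ and $1$, and the weight is $\theta$. In the second, the sizes are $1$ and $2$, and the weight is $-\theta$. In both, the first bit of $Y$ is uniform for every input.

The decoder returns the lexicographically first maximizer. Its answer to the empty prefix does not depend on $x$. For a nonempty prefix, it pads the prefix with zeros and returns the result if that is a candidate. Otherwise no candidate has this prefix. A call thus reveals at most whether one pair $(\beta,j)$ is open.

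Given the input and the first bit of $Y$, the probability that $z=0$ is at most $N/G_1\le1/N$. At a total variation cost of at most $n/N$, we may therefore assume that every label is generated as follows: $\beta$ is uniform, $j$ is uniform in $J_\beta$, and $z$ is uniform among the nonzero strings. The labels then have the same law under both distributions. Given the labels, each pair other than the observed one is open in a given input with probability at most $2/N$.

Now run the method with a simulated decoder that treats only the observed pair of each input as open. This run depends only on the labels and on the method's own randomness, so its law is the same under both distributions. It agrees with the real run unless one of its calls tests an unobserved open pair. By a union bound, that has probability at most $2Q/N$.

The two success probabilities of the simulated run sum to at most $1$. Those of the real run therefore sum to at most $1+2(n+2Q)/N$, and the smaller one obeys the stated bound. $\square$
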